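# A Memory Barrier to Near-Optimal Smoothing of Low-Rank Conditional Probability Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k\times k$ conditional probability matrix of non-negative rank $m$ has $O(km)$ parameters, and the full table of counts allows it to be learned from $n$ samples with KL-risk close to $km/n$. We show that learners of about the size of the model cannot do the same in few passes. Let $m\le\log_2k$ exceed an absolute constant, and let $n\ge k^{20}$. Every learner that makes $T$ passes over the data in a fixed order, using $S$ bits of memory with $k\le S\le k2^{cm}$, has worst-case KL-risk
$$\Omega\Big(\frac{k}{nT}\Big(\frac{k\,2^{cm}}{S}\Big)^{1/4}\Big),$$
where $c>0$ is a small absolute constant. At logarithmic rank, the memory, the number of passes or the risk must therefore pay a factor polynomial in $k$. The bound is unconditional and allows unlimited computation. It covers smoothed EM with any smoothing rule and any working rank that fits in the memory. A similar barrier holds for rank-one matrix completion under a known non-uniform sampling pattern.

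## 1 Introduction

Low-rank models of language promise two savings. A bigram matrix over $k$ words with $m$ latent meanings should need about $km$ samples instead of $k^2$. It should also need a learner with about $km$ parameters instead of a table of $k^2$ counts. Topic models and word embeddings are trained in the hope of getting both.

Falahatgar, Ohannessian and Orlitsky [8] established the first saving in KL-risk, the population version of log-perplexity. They showed that the global minimizer of a penalized empirical risk has risk $O(km\log^2(2n+k)/n)$ when no entry of the matrix is too small, and that order $km/n$ is unavoidable. They also gave a smoothed EM algorithm, which can be run with only two factors in memory and converges to a stationary point. Whether this algorithm, or any other of its size, attains the statistical rate was left unresolved.

We show that in the worst case the two savings are incompatible for learners that make few passes. The cause is the one that makes smoothing necessary: KL-risk is sensitive to small probabilities. A matrix of rank $m$ can have exponentially many separate regions of small entries, each involving many of the words. A faint rank-one pattern in one region contributes heavily to the risk. To find it, a learner must in effect run a separate power iteration in every region, and this takes memory.

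The contributions are the following. All hold for $n\ge k^{20}$, for sufficiently large $k$ and $m$, and for passes in a fixed order.

- A trade-off between memory, passes and KL-risk, in which the overhead is exponential in $\min\{m,\log k\}$. The hard matrices satisfy the assumptions of the upper bound in [8].
- A polynomial memory barrier for estimating a matrix of rank one from entries sampled according to a known pattern.
- A method for proving that a multi-pass learner cannot detect a rank-one signal, even though it may acquire many bits of information about it.

Section 2 discusses earlier work, Section 3 defines the model, and Section 4 states the results. Section 5 constructs the hard matrices, Section 6 proves the theorems, and Section 7 lists limitations and open questions.

## 2 Related Work

For $\ell_1$-risk, Huang, Kakade, Kong and Valiant [12] and then Jain and Orlitsky [13] gave polynomial-time estimators of low-rank probability matrices. The latter uses $O(km\epsilon^{-2}\log^2(m/\epsilon))$ samples. The difficulty studied here is invisible in $\ell_1$, since all our hard matrices are within $n^{-1/2}$ of one known matrix. De and Kunisky [6] study low-rank estimation under inhomogeneous noise, with computational lower bounds for low-degree polynomials.

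In streaming principal component analysis with independent samples, power-type methods work with memory close to the size of the factors [11, 15]. Price and Xun [17] prove quadratic lower bounds for adversarial streams. For random data, superlinear memory bounds are known for parities [18], high-accuracy regression [21] and sparse classifiers [4]. In those problems a single sample is a long vector, whereas a bigram has $O(\log k)$ bits. Recent frameworks treat planted structures [9] and single-pass testing [24].

The closest work is that of Dudeja and Hsu [7], whose model of computation we adopt. They show that over-parametrization is necessary for asymmetric tensor PCA of higher order. For $k\times k$ matrices with a signal just strong enough to be learned, their trade-off gives only a linear bound on memory times passes. We are not aware of an earlier superlinear bound for estimating a low-rank matrix from independently sampled entries.

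Several ingredients are borrowed. Passing from streams to communication goes back to [2]. Hiding a signal among many candidates is the approach of [5, 20], and hiding it in an induced subgraph recalls the use of Ruzsa–Szemerédi graphs in [10]. Our pattern of small entries is a block version of unique disjointness [19]. Measuring information by flipping one coordinate follows [1, 3]. Following the growth of a learner's knowledge over time is in the spirit of [14, 22]. The new elements are the low-rank family of disjoint expanding regions and the potential argument of Section 6, which shows that expansion keeps this growth bounded.

## 3 Problem Statement

We use the setting of [8]. The data are $n$ independent pairs. Each consists of a context $i\sim\pi$ and an outcome $j\sim P_{i,\cdot}$, both in $[k]$. The matrix $P$ belongs to $\mathcal P_m$, the set of products of a $k\times m$ and an $m\times k$ stochastic matrix. The risk of a stochastic matrix $Q$ is
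$$R(Q)=\sum_{ij}\pi_iP_{ij}\log\frac{P_{ij}}{Q_{ij}}.$$

**Definition 1** (Learner). *An $(S,T)$-learner has a state of $S$ bits and reads the data $T$ times in the same order. Each update is an arbitrary function of the state, the current pair, its position, the pass number and a random seed that is independent of the data. The output $Q_n$ is an arbitrary function of the final state and the seed.*

The output need not have low rank or fit in memory. The learner may know $\pi$ and the family from which $P$ is chosen.

The benchmark is Theorem 3 of [8]. It states that if $P\in\mathcal P_m$, $n>3$, and all $P_{ij}>\frac{km}{n}\log(2n+k)$, then the global minimizer of the add-½ penalized empirical risk satisfies
$$\mathbb E[R(Q_n)]\le3100\,\frac{km}{n}\log^2(2n+k).\tag{1}$$
This estimator depends only on the counts, so it is a one-pass learner with $O(k^2\log n)$ bits.

## 4 Main Results

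Write $\bar m=\min\{m,\log_2k\}$.

**Theorem 2** (Memory Lower Bound). *There are absolute constants $c,C>0$ with the following property. Let $m\le k$, $\bar m\ge C$, $n\ge k^{20}$, $T\ge1$ and $k\le S\le k2^{c\bar m}$. For every $(S,T)$-learner there are $\pi$ and $P\in\mathcal P_m$, with all $P_{ij}\ge k^{-4}$, such that with probability at least $1/2$,*
$$R(Q_n)\ge c\,\frac{k}{nT}\Big(\frac{k\,2^{c\bar m}}{S}\Big)^{1/4}.$$

These matrices satisfy the hypothesis of (1), so the gap is due to memory alone. In the same range of $k,m,n$, a learner with $S\ge k$ and expected risk at most $F\cdot km/n$ throughout the class, for some $F\ge1$, must have
$$S\,(FmT)^4=\Omega(k\,2^{c\bar m}).\tag{2}$$

For example, one iteration of either smoothed low-rank algorithm of [8] takes one pass. With working rank $m'$ and $\omega$-bit numbers it uses $O(km'\omega)$ bits. By (2), near-optimal risk requires $m'\omega(FmT)^4=2^{\Omega(\bar m)}$. This holds for every smoothing rule and every initialization computed within the same budget. It also applies to gradient training of any architecture, with $S$ counting the weights and the optimizer's state.

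**Corollary 3** (Logarithmic Rank). *There is $\gamma>0$ such that, for large $k$, $m=\lceil\log_2k\rceil$ and $n\ge k^{20}$, every learner with at most $k^{1+\gamma}$ bits and $k^\gamma$ passes has $\mathbb E[R(Q_n)]\ge k^{1+\gamma}/n$ for some $\pi$ and some $P\in\mathcal P_m$ with all $P_{ij}\ge k^{-4}$.*

This is Theorem 2 with $\gamma=c/10$. When $n$ is polynomial in $k$, the bound (1) on the same matrices is $O(k\log^3k/n)$.

The unknown part of our construction has rank one. This gives a second result.

**Theorem 4** (Rank-One Completion). *There is $\gamma>0$ such that for every large $k$ there is a set $E\subseteq[k]^2$ with the following property. Suppose that each of $n\ge k^{20}$ independent samples consists of a uniform entry $e\in E$ and a random sign with mean $\Theta_e$. For every learner with at most $k^{1+\gamma}$ bits and $k^\gamma$ passes, there is a rank-one $\Theta\in[-1,1]^{k\times k}$ such that, with probability at least $1/2$, its output satisfies*
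$$\frac1{|E|}\sum_{e\in E}(\hat\Theta_e-\Theta_e)^2\ge\frac{k^{1+\gamma}}n.$$

Without a memory limit, least squares over a net gives the usual rate $O(k\log n/n)$ for every $E$.

## 5 Construction

From now on, $C$ denotes an absolute constant that may change between occurrences, and $k$ is large. Set
$$b=486,\qquad \tau=\lfloor\bar m/2^{21}\rfloor\ge1,\qquad k_0=3^{b\tau}\le k^{1/2000},\qquad t=\lfloor k/(2k_0)\rfloor.$$
We take $c\le2^{-22}$, so that $2^{c\bar m}\le2^\tau$.

**The matrices.** Let $\mathcal X=\mathbb Z_3^{b\tau}\times[t]$, so $k/4\le|\mathcal X|\le k/2$. The first component of $x\in\mathcal X$ is its *code*. Divide the coordinates of a code into $\tau$ blocks of length $b$. Let $U(x,y)$ be the number of unordered pairs of coordinates that lie in a common block and at both of which the codes of $x$ and $y$ agree. Thus $U(x,y)=0$ exactly when the codes agree at most once in each block.

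A *location* $w\in[b]^\tau$ selects one coordinate in each block. There are $J=b^\tau\le k_0$ locations. Let $\mathcal X_w$ consist of the elements whose codes vanish at the selected coordinates. Let $V_w$ be the disjoint union of a left and a right copy of $\mathcal X_w$, and let $z\in\{\pm1\}^{V_w}$. In a product $z_xz_y$, the element $x$ is on the left and $y$ is on the right.

Identify $|\mathcal X|$ of the contexts with $\mathcal X$, and let $\pi$ be uniform on them. Identify $2|\mathcal X|$ of the outcomes with $\mathcal X\times\{\pm1\}$. For a number $\beta\le1/2$ chosen below, define
$$P^{w,z}_{x,(y,\sigma)}=\frac1Z\Big(1+k^2U(x,y)+\beta\sigma z_xz_y\,\mathbb I\{x,y\in\mathcal X_w\}\Big),\qquad Z=k+2k^2\sum_yU(x,y).\tag{3}$$
The remaining outcomes have probability $1/Z$. The remaining contexts, which never occur, copy a fixed row.

**Lemma 5** (Validity). *We have $P^{w,z}\in\mathcal P_m$, and all its entries are at least $k^{-4}$.*

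*Proof.* By translation invariance, $Z$ does not depend on $x$. The last term in (3) cancels over $\sigma$, so the rows sum to one. The average of $U$ is $\tau\binom b2/9\le\log_2k$. Hence $Z\le k^4/2$, which gives the lower bound on the entries.

Fixing a pair of coordinates and their two values writes $U$ as a sum of $9\tau\binom b2$ non-negative rank-one matrices. The rest of (3) has the form $1+\beta f_ig_j$ with $|f_i|,|g_j|\le1$, and
$$1+\beta f_ig_j=\tfrac{1+f_i}2(1+\beta g_j)+\tfrac{1-f_i}2(1-\beta g_j).$$
So the non-negative rank is at most $9\tau\binom b2+2\le2^{21}\tau\le m$. Rescaling makes the two factors stochastic. ∎

**The hidden graphs.** Let
$$E_w=\{(x,y)\in\mathcal X_w^2:U(x,y)=0\},\qquad E=\bigcup_wE_w.$$
A pair in $E_w$ agrees at the selected coordinates and nowhere else. Therefore *the sets $E_w$ are disjoint*.

View $E_w$ as a bipartite graph on $V_w$. The *type* of a vertex is its side together with its code. Put $\ell=(b-1)\tau$. There are $M=2\cdot3^\ell\le k_0$ types, each with $t$ vertices. Two types are adjacent when they lie on opposite sides and differ in all $\ell$ unselected coordinates. Each type is adjacent to $d=2^\ell$ others. Writing $|V|$ for $|V_w|$, we have
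$$|V|=tM,\qquad \tfrac12k3^{-\tau}\le|V|\le k3^{-\tau},\qquad |E_w|=\tfrac12|V|td.$$

**Lemma 6** (Expansion). *For a function $f$ on types, let $\mathcal Af(\alpha)$ be its average over the types adjacent to $\alpha$. With norms taken under the uniform distribution, $\|\mathcal Af\|_4\le\sqrt2\,\|f\|_2$.*

*Proof.* This is a hypercontractive inequality of a standard kind [16]. On $\mathbb Z_3$, write $f=a+g$, where $g$ has mean zero and variance $s^2$. Then $g^2\le2s^2$, and averaging $f$ over the two other points gives $a-g/2$. Moreover,
$$\mathbb E(a-g/2)^4\le a^4+\tfrac32a^2s^2+\tfrac{\sqrt2}2|a|s^3+\tfrac18s^4\le(a^2+s^2)^2.$$
So the one-coordinate operator is a contraction from $L^2$ to $L^4$. By induction and Minkowski's integral inequality, so is its $\ell$-fold tensor power. Applying this to each side costs at most a factor $\sqrt2$. ∎

**The signal strength.** Let $p$ satisfy $k^{-5}\le p\le1/|E|$. It will be the probability that a sample falls on a given edge. For Theorem 2 it is $p=2/(|\mathcal X|Z)$. With a small absolute constant $c_0\le1$ to be fixed later, define $\lambda,r,H,\delta,\beta,\eta$ by
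$$\lambda=\frac{c_0}{Ttd}\Big(\frac{J|V|}S\Big)^{1/4},\qquad r=\lceil100\log n\rceil,\qquad H=\Big\lceil\frac{4np}{k^2r}\Big\rceil,$$
$$\delta=\frac\lambda H=k^2r\beta^2,\qquad \eta=k^2r|E|\beta.$$
Since $k\le S\le k2^\tau$ and $n\ge k^{20}$,
$$S\le J|V|,\qquad T\lambda\le k_0/t\le k^{-0.9},\qquad \lambda/8\le np\beta^2\le\lambda/4.\tag{4}$$
Also $\delta\le k^{6.1}r/n$ and $\eta^2\le k^6r\delta$. As $k^{19.1}r^3\le n$, it follows that
$$k\eta^4\le\delta,\qquad k\eta^2\le1/k.\tag{5}$$
In particular $\beta\le1/2$.

For Theorem 2 we have $p\le1/(k|\mathcal X|)^2$. So the $\pi$-weighted $\ell_1$-distance from $P^{w,z}$ to the matrix with $\beta=0$ is at most $\beta p|\mathcal X|^2\le n^{-1/2}$, as claimed in Section 2.

**Definition 7** (Sign Game). *There are $H$ consecutive groups of $k^2$ players. Given $\theta\in[-1,1]^E$, every player holds $r$ signs for each $e\in E$. All signs are independent, and those for $e$ have mean $\beta\theta_e$. In each of $T$ rounds, the players in turn write $S$ bits on a blackboard. Each message is a function of the writer's signs and the blackboard.*

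*Under $\mathbb P_0$, we have $\theta=0$. Under $\mathbb P_w$, the vector $z$ is uniform on $\{\pm1\}^{V_w}$, and $\theta=\theta^z$ equals $z_xz_y$ on $(x,y)\in E_w$ and zero elsewhere.*

## 6 Analysis

We show that the blackboard has nearly the same law under $\mathbb P_w$ and $\mathbb P_0$ for most $w$, and then deduce the theorems.

A *step* consists of the messages of one group in one round. There are $N=HT$ steps, so $N\delta=T\lambda$. Let $\mathcal F_j$ denote the blackboard after step $j$. We use the rectangle property of protocols: under $\mathbb P_0$ the players' inputs are independent given the blackboard, and the conditional law of an input changes only when its owner writes.

Let $G_i\in\mathbb R^E$ hold player $i$'s sums of signs, edge by edge. Summing over the group that writes in step $j$, define
$$\Delta_j=\frac1{\sqrt{k^2r}}\sum_i\Big(\mathbb E_0[G_i\mid\mathcal F_j]-\mathbb E_0[G_i\mid\mathcal F_{j-1}]\Big),\qquad \Sigma_j=\mathbb E_0[\Delta_j\Delta_j^\top\mid\mathcal F_{j-1}].$$
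The matrix $\Sigma_j$ is known before step $j$, and describes which directions that step measures. Let $\kappa_j=\|\Sigma_j\|$ be its operator norm.

**Lemma 8** (Measurement Budget). *We have $\sum_j\mathbb E_0\operatorname{tr}\Sigma_j\le2NS$, and $\mathbb E_0\kappa_j\le C$ for every $j$.*

*Proof.* The increments of the conditional means $\mathbb E_0[G_i\mid\cdot\,]$ are martingale differences, and different players' increments occur at different messages. They are therefore orthogonal, and
$$\sum_j\mathbb E_0\operatorname{tr}\Sigma_j=\frac1{k^2r}\sum_{\text{all }i}\mathbb E_0\big|\mathbb E_0[G_i\mid\mathcal F_N]\big|^2.$$
We have $\log\mathbb E_0e^{\langle a,G_i\rangle}\le r|a|^2/2$. By the variational formula for KL-divergence, any law of player $i$'s signs at divergence $D$ from uniform gives $G_i$ a mean of squared length at most $2rD$. The $i$-th summand is thus at most $2r$ times the mutual information between these signs and the blackboard. Only the player's own messages contribute to that information, so it is at most $TS$. Summing over the $Hk^2$ players proves the first claim.

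The same orthogonality and Jensen's inequality give
$$\Sigma_j\preceq\frac1{k^2r}\,\mathbb E_0\Big[\sum_iG_iG_i^\top\,\Big|\,\mathcal F_{j-1}\Big],$$
where the sum is over one group. The columns $G_i/\sqrt r$ form an $|E|\times k^2$ matrix with independent, centered entries of bounded sub-Gaussian norm. Such a matrix has norm at most $C(\sqrt{|E|}+k+u)$ with probability at least $1-2e^{-u^2}$ [23, Theorem 4.4.5]. Since $|E|\le k^2$, its expected squared norm is at most $Ck^2$. ∎

The second bound is the reason for using groups. It holds in every round, so rereading the data does not let a step amplify any one direction by more than a constant on average.

Let $L_j^\theta$ be the likelihood ratio of $\mathcal F_j$ under $\theta$ relative to $\mathbb P_0$, and let $\rho_j^\theta=L_j^\theta/L_{j-1}^\theta$.

**Lemma 9** (Linearization). *Uniformly over $\theta$ and all blackboards,*
$$\rho_j^\theta=1+\sqrt\delta\,\langle\theta,\Delta_j\rangle+O(\eta^2),\qquad |\rho_j^\theta-1|\le C\eta.$$

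*Proof.* The likelihood ratio $\Lambda$ of one group's input is a product of $k^2r|E|$ factors of the form $1\pm\beta\theta_e$. Hence $\Lambda=1+\beta\sum_i\langle\theta,G_i\rangle+O(\eta^2)$, and the linear term is at most $\eta$ in absolute value. By the rectangle property, $L_j^\theta$ is the product over groups of $\mathbb E_0[\Lambda\mid\mathcal F_j]$. Only the writing group's factor changes in step $j$. Taking the ratio of its new and old values, and using $\beta\sqrt{k^2r}=\sqrt\delta$, gives the claim. ∎

The next lemma says that if individual signs are hard to predict from all the others, then no quadratic form in the signs can be large.

**Lemma 10** (Quadratic Forms). *Let $z$ have any distribution of full support on $\{\pm1\}^V$, and let $\mu_y=\mathbb E[z_y\mid z_{-y}]$. For a fixed positive semidefinite matrix $\Gamma$ indexed by $I\subseteq V$,*
$$\big\|z_I^\top\Gamma z_I\big\|_{L^2}\le18\operatorname{tr}\Gamma+4\|\Gamma\|\,\Big\|\sum_{y\in I}\mu_y^2\Big\|_{L^2}.$$

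*Proof.* Put $q=z_I^\top\Gamma z_I$, $X=\|q\|_{L^2}$ and $Y=\|\sum_{y\in I}\mu_y^2\|_{L^2}$. We may assume $X>\operatorname{tr}\Gamma$. For $y\in I$ let $g_y=\sum_{y'\ne y}\Gamma_{yy'}z_{y'}$. Then $q=\operatorname{tr}\Gamma+\sum_yz_yg_y$.

Neither $g_y$ nor $q-2z_yg_y$ depends on $z_y$. Conditioning on $z_{-y}$ therefore gives the integration-by-parts identity
$$\mathbb E[z_yg_yq]=\mathbb E[\mu_yg_yq]+2\,\mathbb E[(1-\mu_y^2)g_y^2].$$
Summing over $y$,
$$X^2\le X\operatorname{tr}\Gamma+\mathbb E\big[|\mu_I|\,|g|\,q\big]+2\,\mathbb E|g|^2.$$
Now $|g|^2\le2|\Gamma z_I|^2+2\sum_y\Gamma_{yy}^2\le2\|\Gamma\|(q+\operatorname{tr}\Gamma)$, so $\big\||g|^2\big\|_{L^2}\le4\|\Gamma\|X$. Hölder's inequality and $\|\Gamma\|\le\operatorname{tr}\Gamma$ yield
$$X\le9\operatorname{tr}\Gamma+2\sqrt{\|\Gamma\|YX}\le9\operatorname{tr}\Gamma+X/2+2\|\Gamma\|Y.\qquad∎$$

Fix a location $w$. Let $s_j=\sum_{e\in E_w}\Sigma_j(e,e)$ be the part of the measurement spent on $E_w$. For a vertex $x$ and a type $\alpha$, define
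$$\mu_{x,j}=\mathbb E_w[z_x\mid z_{-x},\mathcal F_j],\qquad h_{\alpha,j}=1+\sum_{x\in\alpha}\mu_{x,j}^2,\qquad \Psi_j=\Big(\sum_\alpha\mathbb E_w[h_{\alpha,j}^2\mid\mathcal F_j]\Big)^{1/2}.$$
The potential $\Psi_j$ measures what the blackboard knows about $z$. It starts at $\Psi_0=\sqrt M$.

**Lemma 11** (Growth of Knowledge). *For a suitable absolute constant $C$, put*
$$a_j=C\delta td\,\kappa_j^{3/4}(s_j/|V|)^{1/4},\qquad a_j'=C\delta(M+s_j).$$
*Then*
$$\mathbb E_w[\Psi_j\mid\mathcal F_{j-1}]\le(1+a_j)\Psi_{j-1}+a_j'.\tag{6}$$
*Moreover, the posterior mean $\bar\theta_j=\mathbb E_w[\theta^z\mid\mathcal F_j]$ satisfies*
$$|\bar\theta_j|^2\le22M\Psi_j^2.\tag{7}$$

*Proof.* We omit the index $j-1$, and write $L^z$ and $\rho^z$ for the quantities at $\theta^z$.

*One vertex.* Let $z^x$ be $z$ with the sign at $x$ flipped. Then $\mu_x^2=\phi(u_x)$, where
$$\phi(u)=\tanh^2(u/2),\qquad u_x=\log(L^{z^x}/L^z).$$
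Step $j$ adds $\log(1+\epsilon_x)$ to $u_x$, where $\epsilon_x=\rho_j^{z^x}/\rho_j^z-1=O(\eta)$.

Given $z$ and $\mathcal F_{j-1}$, the step has density $\rho_j^z$ relative to its law under $\mathbb P_0$. Hence $\epsilon_x$ has conditional mean zero. Let $\Sigma^x$ be the principal submatrix of $\Sigma_j$ on the edges of $E_w$ at $x$, indexed by their other endpoints. Flipping $z_x$ changes $\theta^z$ by $-2z_xz_y$ on these edges and nowhere else. Lemma 9 gives
$$\mathbb E_w[\epsilon_x^2\mid z,\mathcal F_{j-1}]\le C(\delta\,z^\top\Sigma^xz+\eta^4),\tag{8}$$
where $z$ is restricted to the neighbors of $x$.

*One type.* Let $\zeta=\sum_{x\in\alpha}\epsilon_x^2$ and $\xi=\sum_{x\in\alpha}\phi'(u_x)\epsilon_x$. Since $\phi'$ and $\phi''$ are bounded, $h_{\alpha,j}=h_\alpha+\xi+O(\zeta)$. Since $|\phi'(u_x)|\le|\mu_x|$, we have $\xi^2\le h_\alpha\zeta$. By (5), $\zeta\le1\le h_\alpha$. It follows that
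$$h_{\alpha,j}^2\le h_\alpha^2+2h_\alpha\xi+Ch_\alpha\zeta.$$
All vertices of type $\alpha$ have the same neighbors, so we may set $\Gamma_\alpha=\sum_{x\in\alpha}\Sigma^x$. The variable $\xi$ has conditional mean zero. By (8) and $t\eta^4\le\delta$,
$$\mathbb E_w[h_{\alpha,j}^2\mid z,\mathcal F_{j-1}]\le h_\alpha^2+C\delta\,h_\alpha(1+z^\top\Gamma_\alpha z).$$

*All types.* Write $\bar h_\alpha=\mathbb E_w[h_\alpha^2\mid\mathcal F_{j-1}]^{1/2}$, so that $\Psi^2=\sum_\alpha\bar h_\alpha^2$. The matrix $\Gamma_\alpha$ is fixed given $\mathcal F_{j-1}$. Under the posterior of $z$, Lemma 10 and the triangle inequality give
$$\|z^\top\Gamma_\alpha z\|_{L^2}\le18\operatorname{tr}\Gamma_\alpha+4\|\Gamma_\alpha\|\,d\,(\mathcal A\bar h)(\alpha).$$
By Cauchy–Schwarz,
$$\mathbb E_w[\Psi_j^2\mid\mathcal F_{j-1}]\le\Psi^2+C\delta\sum_\alpha\bar h_\alpha(1+\operatorname{tr}\Gamma_\alpha)+C\delta d\sum_\alpha\bar h_\alpha\|\Gamma_\alpha\|(\mathcal A\bar h)(\alpha).\tag{9}$$
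Each edge has two endpoints, so $\sum_\alpha\operatorname{tr}\Gamma_\alpha=2s_j$. The first sum in (9) is thus at most $\Psi(M+2s_j)$.

Next, $\|\Gamma_\alpha\|\le\min\{t\kappa_j,\operatorname{tr}\Gamma_\alpha\}$. The average of $\|\Gamma_\alpha\|^4$ over types is therefore at most $2t^4\kappa_j^3s_j/|V|$. Hölder's inequality with exponents $2,4,4$ and Lemma 6 bound the second sum in (9) by
$$C\,t\,\kappa_j^{3/4}(s_j/|V|)^{1/4}\,\Psi^2.$$
Jensen's inequality and $\sqrt{\Psi^2+u}\le\Psi+u/(2\Psi)$ now give (6).

*The posterior mean.* In this paragraph all expectations are under the posterior at one fixed time. For a left vertex $x$ and a neighbor $y$, we have $\bar\theta(x,y)=\mathbb E[\mu_xz_y]$. Let $a$ be a unit vector on the neighbors of $x$. Cauchy–Schwarz and Lemma 10 with $\Gamma=aa^\top$ give
$$\Big(\sum_ya_y\bar\theta(x,y)\Big)^2\le\mathbb E[\mu_x^2]\;\mathbb E\langle a,z\rangle^2\le22\,\mathbb E[\mu_x^2]\sum_\alpha\bar h_\alpha.$$
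Maximizing over $a$ and summing over $x$ gives $|\bar\theta|^2\le22(\sum_\alpha\bar h_\alpha)^2\le22M\Psi^2$. ∎

The factor $(s_j/|V|)^{1/4}$ is what expansion provides. Knowledge grows quickly only when the protocol spends on $E_w$ a number of measurements comparable to the number of its vertices. It cannot afford this for many locations.

**Theorem 12** (Indistinguishability). *If $c_0$ is a sufficiently small absolute constant, then for every protocol in the sign game, the total variation distance between the laws of $\mathcal F_N$ under $\mathbb P_w$ and $\mathbb P_0$, averaged over $w$, is at most $0.1$.*

*Proof.* Let $\bar{\mathbb E}$ denote $\mathbb E_0$ followed by an average over $w$. Since the sets $E_w$ are disjoint, Lemma 8 gives
$$\bar{\mathbb E}\sum_js_j\le2NS/J,\qquad \bar{\mathbb E}\sum_j\kappa_j\le CN.$$
By Hölder's inequality and the choice of $\lambda$,
$$\bar{\mathbb E}\sum_ja_j\le CT\lambda td\Big(\frac S{J|V|}\Big)^{1/4}=Cc_0.$$
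Choose $c_0$ to make this at most $0.01$. By (4), we also have $\bar{\mathbb E}\sum_ja_j'\le CT\lambda|V|\le Ck_0^2$ and $\bar{\mathbb E}\sum_j\delta\kappa_j\le Ck_0/t$. By Markov's inequality there is an absolute constant $C_1$ such that the three *budgets*
$$\sum_ja_j\le1,\qquad \sum_ja_j'\le C_1k_0^2,\qquad \sum_j\delta\kappa_j\le C_1k_0/t$$
all hold, except with $\mathbb P_0$-probability at most $0.03$ on average over $w$.

Fix $w$. Let $j^*$ be the first $j<N$ at which either including step $j+1$ would break a budget, or $\Psi_j>C_2k_0^2$. Set $j^*=N$ if there is no such $j$. This is a stopping time, because $\Sigma_{j+1}$ is determined by $\mathcal F_j$.

By (6), the process
$$\Psi_j\prod_{i\le j}(1+a_i)^{-1}-\sum_{i\le j}a_i'$$
is a $\mathbb P_w$-supermartingale. The budgets hold through step $j^*$, so optional stopping gives $\mathbb E_w\Psi_{j^*}\le3(\sqrt M+C_1k_0^2)$. For a large absolute constant $C_2$,
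$$\mathbb P_w(\Psi_{j^*}>C_2k_0^2)\le0.01.\tag{10}$$

We now compare the laws of the blackboard stopped at $j^*$. Given $\mathcal F_{j-1}$, the density of step $j$ under $\mathbb P_w$ relative to $\mathbb P_0$ is the posterior average of $\rho_j^z$. By Lemma 9 it equals
$$1+\sqrt\delta\,\langle\bar\theta_{j-1},\Delta_j\rangle+O(\eta^2).$$
The KL-divergence of this step is at most its $\chi^2$-divergence, and hence at most $C(\delta\kappa_j|\bar\theta_{j-1}|^2+\eta^4)$. For $j\le j^*$, inequality (7) gives $|\bar\theta_{j-1}|^2\le Ck_0^5$. The chain rule, the third budget and (5) then bound the divergence between the stopped blackboards by
$$Ck_0^6/t+CN\delta\le Ck_0^7/k.$$
This tends to zero. By Pinsker's inequality, their total variation distance is at most $0.01$.

Stopping because of a budget is an event of the stopped blackboard. Its $\mathbb P_w$-probability thus exceeds its $\mathbb P_0$-probability by at most $0.01$. Together with (10), this shows that $\mathbb P_w(j^*<N)$ is at most $0.05$ on average over $w$. The distance between the full blackboards is at most this probability plus the distance between the stopped ones. ∎

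It remains to turn a learner into a protocol that finds $w$.

**Proof of Theorem 2.** Draw $w$ and $z$ uniformly, and generate the data from $P^{w,z}$.

*Removing the signal outside $E_w$.* Let $\tilde P^{w,z}$ be (3) with the $\beta$-term deleted wherever $U>0$. Those entries have weight at least $k^2$. So the $\chi^2$-divergence of one sample under $P^{w,z}$ from one under $\tilde P^{w,z}$ is at most $|\mathcal X|^2p\beta^2/k^2\le p\beta^2$. By (4), the KL-divergence between the two data sets is at most $\lambda/4$. Their total variation distance is therefore at most $0.01$.

Under $\tilde P^{w,z}$, a sample falls on each $e\in E$ with probability $p$, and its sign then has mean $\beta\theta^z_e$. The probabilities of all other samples do not depend on $(w,z)$.

*Simulation.* Using public randomness, the players draw the learner's seed and the whole stream, except for the signs of the samples that fall in $E$. They cut the stream into $Hk^2$ consecutive segments, each of length at most $\lceil n/(Hk^2)\rceil\le r/(2p)$. Each player fills the missing signs of one segment from that player's own supply.

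A given edge occurs more than $r$ times in a given segment with probability at most $e^{-r/6}$, by the Chernoff bound. So the probability that any supply runs out is at most $nk^2e^{-r/6}\le0.01$. If one does, the player uses arbitrary signs.

In each round, a player runs the learner through the segment, starting from the last state on the blackboard, and writes the resulting state. For each value of the public randomness, this is a protocol in the sign game, and the blackboard determines $Q_n$.

Under $\mathbb P_0$, any guess of $w$ is correct with probability $1/J$. By Theorem 12, any guess computed from $Q_n$ on the real data is therefore correct with probability at most
$$1/J+0.1+0.02<1/2.\tag{11}$$

*Decoding.* Let $\mathrm{Hel}^2(P,Q)=\sum_{ij}\pi_i(\sqrt{P_{ij}}-\sqrt{Q_{ij}})^2$. Its square root is a metric on the rows that occur, and $\mathrm{Hel}^2(P,Q)\le R(Q)$. If $w'\ne w$, then $P^{w',z'}$ has no $\beta$-term on $E_w$. Since $(\sqrt{1\pm\beta}-1)^2\ge\beta^2/5$,
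$$\mathrm{Hel}^2(P^{w,z},P^{w',z'})\ge\frac{p\beta^2|E_w|}5\ge\frac{\lambda|E_w|}{40n}.$$
If $R(Q_n)<\lambda|E_w|/(160n)$, the member of the family closest to $Q_n$ consequently has the correct location. By (11), there is a pair $(w,z)$ for which, with probability at least $1/2$,
$$R(Q_n)\ge\frac{\lambda|E_w|}{160n}=\frac{c_0|V|}{320\,nT}\Big(\frac{J|V|}S\Big)^{1/4}.$$
Finally, $|V|\ge k3^{-\tau}/2$ and $J=(2\cdot3^5)^\tau$. The right side is thus at least an absolute constant times
$$\frac k{nT}\Big(\frac{k2^\tau}S\Big)^{1/4}.$$
Lemma 5 completes the proof. ∎

**Proof of Theorem 4.** Use the construction with $\bar m=\log_2k$ and $p=1/|E|$. Take $S=\lfloor k^{1+\gamma}\rfloor$ and $T=\lfloor k^\gamma\rfloor$, where $\gamma=c/10$. Let
$$\Theta_{xy}=\beta z_xz_y\,\mathbb I\{x,y\in\mathcal X_w\},$$
padded with zeros. This matrix has rank one and equals $\beta\theta^z$ on $E$. The simulation above applies directly, so (11) holds.

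Matrices with different locations have mean squared distance $2p\beta^2|E_w|\ge\lambda|E_w|/(4n)$ on $E$. An error below $\lambda|E_w|/(16n)$ would therefore identify $w$. As in the preceding proof, this threshold is at least a constant times $k^{1+(c-\gamma)/4-\gamma}/n$. It exceeds $k^{1+\gamma}/n$ for large $k$. ∎

## 7 Conclusion

Low rank reduces the data needed to learn a conditional probability matrix, but in the worst case it does not give a matching reduction in the size of a few-pass learner. For large samples and ranks up to $\log_2k$, closing the gap between smoothed EM and the statistical rate of [8] costs a factor exponential in the rank, in either memory or passes.

The result is asymptotic. Our exponent constant is below $10^{-6}$, and the condition $n\ge k^{20}$ is a convenience of the linearization that we have not optimized. The theorem makes no numerical prediction for natural corpora. It does not cover reshuffling between passes, and it does not bound the running time of learners that keep all the counts.

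We have not proved a matching upper bound. It would be interesting to know whether nearly quadratic memory is necessary at some rank $k^{o(1)}$, and whether the barrier persists for $n\le k^2$. The proof also suggests a positive question. The hard matrices rely on many regions of small probability that share words but not entries. Ruling out such regions may be a weaker and more realistic route to compact learners than assuming a lower bound on every entry.
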